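\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}

\title{The Exact Syndrome Distribution for Blind Reconstruction of Binary Cyclic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver that does not know which binary cyclic code is in use can cut the bitstream into windows of a trial length $n$ and reduce each window modulo a trial factor $f$ of $X^n+1$. For independent uniform codewords of a non-degenerate code, Yardi and Vijayakumaran showed that wrong trial parameters make the noise-free syndrome uniform or restricted uniform. Their main theorem gives one necessary and one sufficient condition for the second alternative, when the window lies inside a codeword and $\deg f$ is at most the code dimension. We determine the distribution exactly, for every nonzero binary cyclic code, every window length and position, and every factor $f$. The dimension of its support is given by the minimal indices of a module of polynomial relations. It can be read off from the Euclidean algorithm whenever $n$ is at most the code length or $\deg f$ is at most the code dimension. For non-degenerate codes on the binary symmetric channel, we also bound the probability that a misframed window has syndrome zero. The bound is attained by a one-bit slip when the length is right and $f$ divides the generator polynomial. It yields error bounds for the zero-syndrome test that allow for the dependence between windows.
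\end{abstract}

\section{Introduction}

An intercepted transmission cannot be decoded until its channel code has been identified. Recovering the code from the received bits alone is called \emph{blind reconstruction}, and for general linear codes it is NP-hard~\cite{Valembois}. Methods for linear block codes are given in~\cite{Valembois,CF} and, more recently, in~\cite{SKY,MA}. For cyclic codes, the case of known length is studied in~\cite{YVK14,KS} and the case of unknown length and synchronization in~\cite{Zhou,YVK16}.

The methods for cyclic codes work with syndromes. Let the true code have length $n_0$, dimension $k_0$ and generator polynomial $g_0$. The receiver tries a length $n$, a synchronization, and a factor $f$ of $X^n+1$. From the remainders of the received windows modulo $f$, it must choose between two cases.
\begin{enumerate}[(a)]
\item The windows consist of whole codewords and $f$ divides $g_0$.
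\item The windows cut through codewords, or $f$ does not divide $g_0$.
\end{enumerate}
Any error analysis depends on the syndrome distribution in case (b).

The closest earlier work is that of Yardi and Vijayakumaran~\cite{YV}. For a non-degenerate code, they show that the noise-free syndrome in case (b) is uniform either on all remainders or on a nonzero proper subspace. They call the second alternative \emph{restricted uniform}. Their main result~\cite[Thm.~1]{YV} concerns a window inside one codeword, with $k_0<n<n_0$ and $\deg f\le k_0$. It gives a necessary condition for restricted uniformity, which involves neither $n$ nor $f$, and a separate sufficient condition. It does not give the support or its size. Their criterion for windows that meet several codewords~\cite[Thm.~3]{YV} does not hold in general (see Example~\ref{ex:counter}). For a noisy channel, they bound the probability of a zero syndrome~\cite[Thm.~5]{YV} by Sullivan's inequality~\cite{Sullivan}. To our knowledge these results have not been sharpened since.

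This paper proves the following results, for independent and uniformly chosen codewords.
\begin{enumerate}[(1)]
\item We find the noise-free distribution for every nonzero binary cyclic code, every window and every factor $f$ of $X^n+1$ (Theorem~\ref{thm:main}). Repeated roots are allowed.
\item We make the answer explicit when $n\le n_0$ or $\deg f\le k_0$ (Theorems~\ref{thm:one} and~\ref{thm:cross}). For a window inside one codeword, the support has dimension
\[
\min\Big\{\deg f,\ k_0-\deg\gcd\Big(\frac{X^{n_0}+1}{g_0},\frac{X^n+1}{f}\Big)\Big\}.
\]
This closes the gap between the two conditions of~\cite[Thm.~1]{YV}.
\item For a non-degenerate code on the binary symmetric channel, we prove a sharp bound on the probability of a zero syndrome when the windows cut through codewords (Theorem~\ref{thm:sharp}). For irreducible $f$ it covers all of case (b). Under the same assumptions, we bound the error of the test of~\cite{YVK16} without treating the windows as independent (Theorem~\ref{thm:test}).
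\end{enumerate}

Several of our tools are classical. Minimal bases are taken from Forney~\cite{Forney}, and the Euclidean algorithm is used much as in the solution of the key equation~\cite{Sugiyama}. Writing a weight enumerator as an average over random coordinate sets is a form of Greene's identity~\cite{Greene}. That cyclic codes are vulnerable to small slips has long been known~\cite{Levy,Tavares}. What we add on that point is that no other misframing makes a zero syndrome more likely than a one-bit slip does.

\textit{Organization:} Section~\ref{sec:model} sets up the model. Sections~\ref{sec:free} and~\ref{sec:noisy} treat the noise-free and the noisy syndrome, Section~\ref{sec:test} analyzes the zero-syndrome test, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\textit{Notation:} We write $\cP_d$ for the polynomials in $\F[X]$ of degree less than $d$ and identify $\cP_d$ with $\F^d$. The ideal generated by $G$ is $(G)$, and $\deg 0=-\infty$. The Hamming weight, support and standard inner product are $\wt$, $\supp$ and $\langle\cdot,\cdot\rangle$. We put $x^+=\max\{x,0\}$. Roots are taken in an algebraic closure $K$ of $\F$.

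\section{Model and preliminaries}
\label{sec:model}

Let $C(n,g)$ denote the binary cyclic code of length $n$ generated by $g$. The transmitter sends independent, uniformly chosen codewords of $C(n_0,g_0)$. The check polynomial is
\[
h_0=(X^{n_0}+1)/g_0,\qquad \deg h_0=k_0\ge1 .
\]
The code is \emph{degenerate} if, for some $0<d<n_0$, the cyclic shift by $d$ fixes every codeword. Equivalently, it is a repetition of a shorter code. We assume non-degeneracy only where we say so. The channel is binary symmetric with crossover probability $0\le p<1/2$, and $\theta=1-2p$.

The receiver chooses a length $n$, a synchronization $s$, and a divisor $f$ of $X^n+1$ of degree $m\ge1$. It drops $s$ bits and cuts the rest into $n$-bit \emph{windows}
\[
\mathbf y_j=\mathbf w_j+\mathbf e_j,\qquad j=1,\dots,M,
\]
where $\mathbf w_j$ is the transmitted part and $\mathbf e_j$ the noise. Let $s_0$ be the position of the first codeword boundary. The \emph{framing is correct} if $n_0\mid n$ and $s\equiv s_0\pmod{n_0}$, and \emph{wrong} otherwise. We omit $j$ when discussing a single window.

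\subsection{The space of a window}

\begin{definition}
Suppose a window meets $L$ codewords. Its \emph{cut points} are $0=t_0<t_1<\dots<t_L=n$, where $t_1,\dots,t_{L-1}$ are the positions inside the window at which a new codeword starts. They divide the window into $L$ \emph{pieces}.
\end{definition}

If the framing is wrong, every window has a piece of length less than $n_0$. For $d\ge1$ let
\[
\cW(d)=\Big\{\sum_{i<d}v_{i\bmod n_0}X^i:\ \mathbf v\in C(n_0,g_0)\Big\}.
\]
By cyclicity, a piece of length $d$ is uniform on $\cW(d)$ wherever it starts in its codeword. The pieces are independent, so $\mathbf w$ is uniform on
\begin{equation}
\cV=\bigoplus_{i=0}^{L-1}X^{t_i}\,\cW(t_{i+1}-t_i).
\label{eq:V}
\end{equation}
By linearity, $\mathbf w\bmod f$ is uniform on the subspace $\cS=\cV\bmod f$ of $\cP_m$.

\begin{definition}
The \emph{deficiency} of the window is $\delta=m-\dim\cS$. In the terminology of~\cite{YV}, the syndrome distribution is \emph{uniform} if $\delta=0$, \emph{restricted uniform} if $0<\delta<m$, and \emph{degenerate} if $\delta=m$.
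\end{definition}

\subsection{Minimal indices}

The degree of a polynomial vector is the largest degree of its entries. We use the following standard facts~\cite{Forney},~\cite[Sec.~6.3]{Kailath}. Every submodule $\Lambda\subseteq\F[X]^L$ of rank $L$ has a basis $\lambda_1,\dots,\lambda_L$ whose degrees $\mu_i$ satisfy
\[
\mu_1+\dots+\mu_L=\dim_{\F}\big(\F[X]^L/\Lambda\big).
\]
For any such basis, $\deg\sum_iq_i\lambda_i=\max_i(\deg q_i+\mu_i)$ for all polynomials $q_i$. Hence
\begin{equation}
\dim(\Lambda\cap\cP_k^L)=\sum_{i=1}^L(k-\mu_i)^+\qquad(k\ge0).
\label{eq:count}
\end{equation}
Up to order, the $\mu_i$ thus depend only on $\Lambda$. They are its \emph{minimal indices}, and they can be computed from any basis in polynomial time~\cite{MS}.

\section{Distribution of the noise-free syndrome}
\label{sec:free}

To a window with cut points $t_0,\dots,t_L$ we attach
\begin{align}
F&=\gcd(h_0f,\ X^n+1),\qquad \cU=\sum_{i=0}^{L-1}X^{t_i}\cP_{k_0},\label{eq:FU}\\
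\Lambda&=\Big\{(c_0,\dots,c_{L-1})\in\F[X]^L:\ F\ \Big|\ \sum_iX^{t_i}c_i\Big\}.\label{eq:Lambda}
\end{align}
Since $t_0=0$, we have $\F[X]^L/\Lambda\cong\F[X]/(F)$. The minimal indices $\mu_1,\dots,\mu_L$ of $\Lambda$ therefore add up to $\deg F$. Also,
\begin{equation}
F=fD,\qquad D=\gcd\big(h_0,\ (X^n+1)/f\big).
\label{eq:D}
\end{equation}

\begin{theorem}
\label{thm:main}
For every nonzero binary cyclic code, every window, and every nonconstant divisor $f$ of $X^n+1$, the syndrome $\mathbf w\bmod f$ is uniform on
\begin{equation}
\cS=\{b\in\cP_m:\ h_0b\in\cU+(F)\},
\label{eq:S}
\end{equation}
and its deficiency is
\begin{equation}
\delta=\sum_{i=1}^L(\mu_i-k_0)^+ .
\label{eq:delta}
\end{equation}
In particular, the distribution is uniform if and only if $\max_i\mu_i\le k_0$. For a non-degenerate code, it is degenerate if and only if the framing is correct and $f\mid g_0$.
\end{theorem}
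\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

The last sentence of the theorem is known from~\cite{YVK16,YV} and is included to complete the classification. By \eqref{eq:delta}, once the cut points are fixed, the code affects $\delta$ only through $k_0$ and $F$. Since $\sum_i\mu_i=\deg F$,
\begin{equation}
(\deg F-Lk_0)^+\le\delta\le(\deg F-k_0)^+ .
\label{eq:range}
\end{equation}
As $D$ divides $X^{\gcd(n,n_0)}+1$, every window has a uniform syndrome when $m+\gcd(n,n_0)\le k_0$. We now evaluate \eqref{eq:delta} for the main types of window.

\subsection{Windows inside one codeword}

\begin{theorem}
\label{thm:one}
If $L=1$, then
\begin{align*}
\cS&=\{b\in\cP_m:\ \deg(h_0b\bmod F)<k_0\},\\
\delta&=(m+\deg D-k_0)^+ .
\end{align*}
If moreover the code is non-degenerate and $n<n_0$, the distribution is restricted uniform when $m+\deg D>k_0$ and uniform otherwise.
\end{theorem}
\begin{IEEEproof}
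In Theorem~\ref{thm:main} we have $\cU=\cP_{k_0}$ and $\Lambda=(F)$, so $\mu_1=\deg F=m+\deg D$.
\end{IEEEproof}

In our notation, the sufficient condition of~\cite[Thm.~1]{YV} asks for a divisor of $h_0$ of degree greater than $k_0-m$ that also divides $(X^n+1)/f$. Theorem~\ref{thm:one} shows that this condition is necessary as well.

\begin{example}
Take $n_0=15$, $h_0=(X^2+X+1)(X^4+X+1)$, $n=9$ and $f=X^6+X^3+1$. Then $D=X^2+X+1$ and $\delta=2$. The zero syndrome has probability $2^{-4}$, which agrees with the enumeration in~\cite[Ex.~1]{YV}.
\hfill$\square$
\end{example}

\subsection{Windows that cross a codeword boundary}

Let $G\neq0$ and $d\ge0$. Run the Euclidean algorithm on $R_0=G$ and $R_1=X^d\bmod G$, and let $\rho_i$ be the degree of the remainder $R_i$. Take the least $i$ with $\rho_i+\rho_{i+1}<\deg G$ and define
\begin{equation}
\Delta(G,d)=(\rho_i-k_0)^++(\deg G-\rho_i-k_0)^+ .
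\label{eq:Delta}
\end{equation}

\begin{theorem}
\label{thm:cross}
Let $L\ge2$.
\begin{enumerate}[(a)]
\item If $L=2$, then $\delta=\Delta(F,t_1)$.
\item If the window contains a whole codeword and $m-\deg\gcd(f,g_0)\le k_0$, then $\delta=\Delta(F',t_1)$, where $F'=\gcd(F,X^{n_0}+1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

The deficiency need not decrease steadily as the window moves away from alignment.

\begin{example}
Let $n=n_0=15$, $h_0=X^4+X+1$ and $f=X^4+X^3+1$. Then $F=h_0f$ has degree $8$. For $t_1=1,\dots,7$, Theorem~\ref{thm:cross}(a) gives
\[
\delta=3,\ 2,\ 1,\ 0,\ 0,\ 1,\ 0 .
\]
For instance, at $t_1=6$ the remainder degrees begin $8,6,5,3,1$, so the minimal indices are $3$ and $5$.
\hfill$\square$
\end{example}

\begin{example}
\label{ex:counter}
According to~\cite[Thm.~3]{YV}, the syndrome is restricted uniform as soon as one piece has a non-uniform syndrome. Take $n=n_0=7$, $g_0=X^3+X+1$, $f=X^3+X^2+1$ and $t_1=1$. The first piece is a single bit, so its syndrome is not uniform. However, $F=h_0$ has degree $k_0$, so $\delta=0$ by \eqref{eq:range}.
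\hfill$\square$
\end{example}

\subsection{Correct framing}

For correct framing and square-free $f$, there is a closed form with no restriction on the degree.

\begin{proposition}
\label{prop:aligned}
Suppose the framing is correct and $f$ is square-free. For $y\in K$, let $N_y$ be the number of roots $\beta$ of $f/\gcd(f,g_0)$ with $\beta^{n_0}=y$. Then
\[
\dim\cS=\sum_y\min\{k_0,N_y\}.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

\subsection{Summary}

A window with $L\ge3$ contains a whole codeword and has $n>n_0$. This gives the following picture.
\begin{itemize}
\item If $n\le n_0$ or $m\le k_0$, Theorems~\ref{thm:one} and~\ref{thm:cross} give $\delta$ for every window through the Euclidean algorithm.
\item In all cases, Theorem~\ref{thm:main} gives the support and its dimension.
\end{itemize}

\section{Distribution of the noise-affected syndrome}
\label{sec:noisy}

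Put $r=\mathbf y\bmod f$, and define
\[
\cB=C(n,f)^\perp,\qquad \cA=\cB\cap\cV^\perp .
\]
Since $C(n,f)+\cV=C(n,f)\oplus\cS$, we have $\cA=\cB\cap\cS^\perp$ and $\dim\cA=\delta$. So Theorem~\ref{thm:main} determines $\cA$, and the usual character sum then gives the law of $r$.

\begin{proposition}
\label{prop:fourier}
For every $b\in\cP_m$,
\begin{equation}
\Prob[r=b]=2^{-m}\sum_{a\in\cA}(-1)^{\langle a,b\rangle}\theta^{\wt(a)} .
\label{eq:fourier}
\end{equation}
In particular, $r$ is uniform if and only if $\max_i\mu_i\le k_0$.
\end{proposition}
\begin{IEEEproof}
The indicator of $\mathbf y+b\in C(n,f)$ is $2^{-m}\sum_{a\in\cB}(-1)^{\langle a,\mathbf y+b\rangle}$. The mean of $(-1)^{\langle a,\mathbf w\rangle}$ is $1$ for $a\in\cV^\perp$ and $0$ otherwise. The mean of $(-1)^{\langle a,\mathbf e\rangle}$ is $\theta^{\wt(a)}$. This proves \eqref{eq:fourier}. If $\delta=0$, only $a=0$ contributes. If $\delta>0$, then $\Prob[r=0]>2^{-m}$ because $\theta>0$.
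\end{IEEEproof}

The receiver cannot evaluate \eqref{eq:fourier}, because $\cA$ depends on the unknown code. It needs a bound that involves only $n$, $f$ and $p$. Define
\begin{align}
P_0&=2^{-m}\sum_{a\in\cB}\theta^{\wt(a)}=\Prob[\mathbf e\in C(n,f)],\label{eq:P0}\\
P_1&=2^{-m}\sum_{a\in\cB}\Big(1-\frac{\wt(a)}{n}\Big)\theta^{\wt(a)} .\label{eq:P1}
\end{align}
When the framing is correct and $f\mid g_0$, we have $\Prob[r=0]=P_0$. Clearly $P_1<P_0$, and
\[
P_1=P_0+\frac{1-2p}{2n}\,\frac{dP_0}{dp},
\]
so the two numbers come from the same weight distribution.

\begin{theorem}
\label{thm:sharp}
Let the transmitted code be non-degenerate. Suppose that the framing is wrong, or that $\gcd(f,g_0)=1$. Then for every window, every $b\in\cP_m$ and every $0\le p<1/2$,
\[
\Prob[r=b]\le P_1 .
\]
Equality holds at $b=0$ for the \emph{one-bit slip}, that is, when $n=n_0$, $f\mid g_0$ and $s\equiv s_0-1\pmod{n_0}$.
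\end{theorem}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

Taking $g_0=f$ shows that the bound is best possible, at every $p$, for each pair $(n,f)$ such that $C(n,f)$ is nonzero and non-degenerate. The only part of case (b) that the theorem omits is correct framing with $\gcd(f,g_0)\notin\{1,f\}$. This cannot occur for irreducible $f$.

For comparison, the bound of~\cite[Thm.~5]{YV} is
\begin{equation}
\Prob[r=0]\le\frac{1+\lambda}{2}P_0,\qquad
\lambda=\frac{1-\theta^{n-m+1}}{1+\theta^{n-m+1}} .
\label{eq:old}
\end{equation}
Sullivan's inequality~\cite{Sullivan} says that $\mathbf e$ lies in a given proper coset of $C(n,f)$ with probability at most $\lambda P_0$. As shown in Appendix~D, $P_1$ is the mean of $P_0$ and the probability of one such coset. So $P_1$ never exceeds the bound in \eqref{eq:old}. The gap below $P_0$ that it guarantees can be larger by a factor exponential in $n$.

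\begin{example}
\label{ex:hamming}
Let $f$ be primitive of degree $m\ge3$ and $n=2^m-1$. All nonzero words of $\cB$ have weight $(n+1)/2$, so
\[
P_0-P_1=\tfrac12\,\theta^{(n+1)/2}.
\]
The gap guaranteed by \eqref{eq:old} is less than $\theta^{n-m+1}$. For $n=127$ and $p=0.03$, Theorem~\ref{thm:sharp} gives a gap of about $9.5\times10^{-3}$, whereas \eqref{eq:old} gives about $1.5\times10^{-5}$.
\hfill$\square$
\end{example}

\section{Application to the zero-syndrome test}
\label{sec:test}

The method of~\cite{YVK16} decides between cases (a) and (b) from the zero syndromes. Let $Z$ be their number among the $M$ windows. In case (a), $Z$ has the binomial law $\mathrm{Bin}(M,P_0)$. In case (b), neighbouring windows may share a codeword, so the law of one syndrome does not determine that of $Z$. Let $D_{\mathrm{KL}}(x\|y)$ be the divergence, in nats, between Bernoulli laws with means $x$ and $y$.

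\begin{theorem}
\label{thm:test}
Assume the hypotheses of Theorem~\ref{thm:sharp}.
\begin{enumerate}[(a)]
\item With $\kappa=1+\lceil(n_0-1)/n\rceil$ and $P_1<\tau<1$,
\[
\Prob[Z\ge\tau M]\le\exp\Big(-\frac{M}{\kappa}D_{\mathrm{KL}}(\tau\|P_1)\Big).
\]
\item If $n_0\mid n$ and $s\not\equiv s_0\pmod{n_0}$, then for every $z$,
\[
\Prob[Z\ge z]\le\Prob[\mathrm{Bin}(M,P_1)\ge z],
\]
with equality for the one-bit slip.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~E.
\end{IEEEproof}

Suppose the receiver accepts the trial parameters when $Z\ge M(P_0+P_1)/2$. By Hoeffding's inequality in case (a), and by Theorem~\ref{thm:test}(a) with Pinsker's inequality in the cases it covers, the error probability is at most
\[
\exp\big(-M(P_0-P_1)^2/(2\kappa)\big).
\]
In Example~\ref{ex:hamming}, this is at most $\varepsilon$ once $M\ge8\kappa\,\theta^{-(n+1)}\ln(1/\varepsilon)$. The same calculation with \eqref{eq:old} requires more than $2\kappa\,\theta^{-2(n-m+1)}\ln(1/\varepsilon)$ windows.

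The binomial comparison in Theorem~\ref{thm:test}(b) can fail when $n_0\nmid n$. Take the even-weight code of length $n_0=2n\ge4$, with $f=X+1$, $p=0$ and $s=s_0$. The first two syndromes are equal, so both vanish with probability $1/2$, while $P_1^2=1/4$.

\section{Conclusion}
\label{sec:end}

For independent uniform codewords of a binary cyclic code, the deficiency of a window is determined by its cut points, the code dimension, and $\gcd(h_0f,X^n+1)$. Together with the description of the support, this gives the syndrome distribution with and without noise. For non-degenerate codes, the zero-syndrome probability under wrong framing is at most $P_1$, the value for a one-bit slip. We have not determined the joint law of successive syndromes in general, and we do not know the best error exponent of the test when $n_0\nmid n$.

\section*{Appendix A: Segments of cyclic codewords}

\begin{lemma}
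\label{lem:segment}
For every $d\ge1$,
\[
h_0\cW(d)=(h_0)\cap\big(\cP_{k_0}+X^d\cP_{k_0}\big).
\]
\end{lemma}
\begin{IEEEproof}
The periodic extension of a codeword $ug_0$, with $u\in\cP_{k_0}$, has generating series $ug_0/(1+X^{n_0})=u/h_0$. Thus $\cW(d)$ consists of the truncations of these series modulo $X^d$. Deleting the first $d$ terms leaves the periodic extension of a cyclic shift of the codeword. So the truncation $w$ satisfies $u/h_0=w+X^du'/h_0$ for some $u'\in\cP_{k_0}$, that is, $h_0w=u+X^du'$.

Conversely, let $h_0w=u+X^du'$ with $u,u'\in\cP_{k_0}$. Comparing degrees gives $\deg w<d$, and $w\equiv u/h_0\pmod{X^d}$. Hence $w\in\cW(d)$.
\end{IEEEproof}

\begin{lemma}
\label{lem:window}
Let $\cU^*=\cU+X^n\cP_{k_0}$. Then $h_0\cV=(h_0)\cap\cU^*$.
\end{lemma}
\begin{IEEEproof}
The inclusion $\subseteq$ follows from \eqref{eq:V} and Lemma~\ref{lem:segment}. For the reverse inclusion, let $c=\sum_{i=0}^LX^{t_i}c_i$ be divisible by $h_0$, with all $c_i\in\cP_{k_0}$. As $X$ is invertible modulo $h_0$, for each $0\le i\le L$ there is a unique $u_i\in\cP_{k_0}$ with
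\[
X^{t_i}u_i\equiv\sum_{l\le i}X^{t_l}c_l\pmod{h_0}.
\]
In particular, $u_0=c_0$ and $u_L=0$. Adding consecutive congruences shows that $h_0$ divides
\[
z_i=u_i+X^{t_{i+1}-t_i}(u_{i+1}+c_{i+1}),\qquad 0\le i<L .
\]
By Lemma~\ref{lem:segment}, $z_i\in h_0\cW(t_{i+1}-t_i)$. The sum $\sum_{i<L}X^{t_i}z_i$ telescopes to $c$, so $c\in h_0\cV$.
\end{IEEEproof}

\begin{lemma}
\label{lem:coprime}
If the code is non-degenerate and $0<d<n_0$, the polynomials in $\cW(d)$ have no common root.
\end{lemma}
\begin{IEEEproof}
The coordinates $v_0$ and $v_d$ are nonzero linear forms on the code. If they were equal, cyclicity would make every codeword invariant under the shift by $d$. So they are distinct, and hence linearly independent over $\F$. Choose a codeword with $v_0=1$ and $v_d=0$. The polynomials $w=\sum_{i<d}v_iX^i$ and $w'=\sum_{i<d}v_{i+1}X^i$ lie in $\cW(d)$, and $w+Xw'=1$.
\end{IEEEproof}

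\section*{Appendix B: Proof of Theorem~\ref{thm:main}}

We first show that
\begin{equation}
\cU^*+(h_0f)=\cU+(F).
\label{eq:fold}
\end{equation}
Since $\cP_{k_0}\subseteq\cU$, we have $\cU^*=\cU+(X^n+1)\cP_{k_0}$. Now $\cP_{k_0}+(h_0)=\F[X]$, and $h_0f$ divides $(X^n+1)h_0$. Therefore
\[
(X^n+1)\cP_{k_0}+(h_0f)=(X^n+1)\F[X]+(h_0f)=(F),
\]
which proves \eqref{eq:fold}.

Consider the linear map
\[
\Phi:\F[X]\to\F[X]/\big(\cU+(F)\big),\qquad b\mapsto h_0b .
\]
It is onto, because $(h_0)+\cU=\F[X]$. By \eqref{eq:fold}, $\Phi(b)=0$ if and only if $h_0(b+cf)\in\cU^*$ for some polynomial $c$. By Lemma~\ref{lem:window}, this means that $b+cf\in\cV$. Thus
\begin{equation}
\ker\Phi=\cV+(f)=\cS\oplus(f).
\label{eq:kernel}
\end{equation}
Intersecting with $\cP_m$ gives \eqref{eq:S}. Taking codimensions gives
\begin{equation}
\delta=\dim\F[X]/\big(\cU+(F)\big).
\label{eq:codim}
\end{equation}

The image of $\cU$ in $\F[X]/(F)$ is isomorphic to $\cP_{k_0}^L/(\Lambda\cap\cP_{k_0}^L)$. By \eqref{eq:count}, its dimension is
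\[
Lk_0-\sum_i(k_0-\mu_i)^+=\sum_i\min\{k_0,\mu_i\}.
\]
Subtracting this from $\deg F=\sum_i\mu_i$ gives \eqref{eq:delta}.

Finally, let the code be non-degenerate. If the framing is wrong, then $\cV\supseteq X^t\cW(d)$ for some $t$ and some $0<d<n_0$. Since $f(0)\ne0$, Lemma~\ref{lem:coprime} shows that $\cV\not\subseteq(f)$. If the framing is correct, then $g_0\in\cV\subseteq(g_0)$, so $\cV\subseteq(f)$ exactly when $f\mid g_0$.
\hfill$\blacksquare$

\section*{Appendix C: Proofs of Theorem~\ref{thm:cross} and Proposition~\ref{prop:aligned}}

\begin{lemma}
\label{lem:euclid}
The subspace $\cP_{k_0}+X^d\cP_{k_0}+(G)$ has codimension $\Delta(G,d)$ in $\F[X]$.
\end{lemma}
\begin{IEEEproof}
The module $\{(a,b):G\mid a+X^db\}$ has the basis $(R_0,Q_0)=(G,0)$, $(R_1,Q_1)=(X^d\bmod G,1)$. Apply the steps of the Euclidean algorithm to these rows. Each step is invertible, so consecutive rows $(R_i,Q_i)$, $(R_{i+1},Q_{i+1})$ form a basis. The successive quotients have positive degrees $\rho_{l-1}-\rho_l$, and induction gives $\deg Q_{i+1}=\deg G-\rho_i$.

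Take $i$ as in \eqref{eq:Delta}; by minimality $R_i\neq0$. Since $\rho_{i+1}<\deg G-\rho_i$, the second row has degree $\deg G-\rho_i$. The first row has degree $\rho_i$. This is clear for $i=0$, and for $i>0$ minimality gives $\deg Q_i=\deg G-\rho_{i-1}\le\rho_i$. The two degrees add up to $\deg G$, so they are the minimal indices. The count following \eqref{eq:codim} now gives the codimension.
\end{IEEEproof}

\textit{Proof of Theorem~\ref{thm:cross}:}
Part (a) follows from \eqref{eq:codim} and Lemma~\ref{lem:euclid}.

For (b), put $f_0=\gcd(f,g_0)$ and $f_1=f/f_0$. If the whole codeword starts at position $t$, then $X^tg_0\cP_{k_0}\subseteq\cV$. The polynomial $X^tg_0/f_0$ is coprime to $f_1$, and $\cP_{k_0}$ contains all remainders modulo $f_1$ because $\deg f_1\le k_0$. Hence
\[
X^tg_0\cP_{k_0}+(f)=(f_0)\supseteq(g_0).
\]
By \eqref{eq:kernel}, $\cU+(F)$ contains all multiples of $h_0g_0=X^{n_0}+1$. So $\cU+(F)=\cU+(F')$. The cut points $t_1,\dots,t_{L-1}$ are congruent modulo $n_0$, and $X^{n_0}\equiv1\pmod{F'}$. Thus
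\[
\cU+(F)=\cP_{k_0}+X^{t_1}\cP_{k_0}+(F').
\]
Now apply \eqref{eq:codim} and Lemma~\ref{lem:euclid}.
\hfill$\blacksquare$

\textit{Proof of Proposition~\ref{prop:aligned}:}
Here $n=Ln_0$ and $\cV=g_0\sum_{i<L}X^{in_0}\cP_{k_0}$. With $f_1=f/\gcd(f,g_0)$, we have $f\mid g_0c$ if and only if $f_1\mid c$. As $f_1$ is square-free, evaluation identifies $K[X]/(f_1)$ with the $K$-valued functions on its roots. So $\dim\cS$ is the dimension of the $K$-span of the functions
\[
\beta\mapsto\beta^l(\beta^{n_0})^i,\qquad 0\le l<k_0,\quad 0\le i<L .
\]
The values $\beta^{n_0}$ are $L$th roots of unity, so at most $L$ of them occur. By Lagrange interpolation, the span is the direct sum of its restrictions to the sets $\{\beta:\beta^{n_0}=y\}$. On such a set it is the row space of a $k_0\times N_y$ Vandermonde matrix, of rank $\min\{k_0,N_y\}$.
\hfill$\blacksquare$

\section*{Appendix D: Proof of Theorem~\ref{thm:sharp}}

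The inequality holds for a larger class of subspaces.

\begin{lemma}
\label{lem:extremal}
Let $\cV$ be any subspace of $\cP_n$ such that no root of $f$ is a root of every member of $\cV$. Let $\mathbf w$ be uniform on $\cV$ and independent of the noise $\mathbf e$. Then $\Prob[\mathbf w+\mathbf e\equiv b\pmod f]\le P_1$ for every $b$.
\end{lemma}
\begin{IEEEproof}
The derivation of \eqref{eq:fourier} applies to any subspace $\cV$. With $\cA=\cB\cap\cV^\perp$, it therefore suffices to prove
\begin{equation}
\sum_{a\in\cA}\theta^{\wt(a)}\le2^mP_1 .
\label{eq:goal}
\end{equation}
By continuity we may assume $0<\theta<1$.

\emph{Step 1: averaging over shifts.} Let $\sigma$ be the cyclic shift $(\sigma a)_i=a_{i+1}$, with indices modulo $n$. For $w\in\cP_n$,
\[
(w(\sigma)a)_i=\langle\sigma^ia,w\rangle .
\]
The space $\cB$ is invariant under $\sigma$ and is annihilated by $f(\sigma)$. For $a\in\cB$ put
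\[
J(a)=\bigcup_{w\in\cV}\supp(w(\sigma)a)=\{i:\sigma^ia\notin\cA\}.
\]
Since $\sigma$ permutes $\cB$ and preserves weights,
\begin{equation}
\sum_{a\in\cA}\theta^{\wt(a)}=\sum_{a\in\cB}\Big(1-\frac{|J(a)|}{n}\Big)\theta^{\wt(a)} .
\label{eq:average}
\end{equation}

\emph{Step 2: comparing subspaces.} For a set $T$ of coordinates, define
\begin{align*}
\cB_T&=\{a\in\cB:\supp(a)\subseteq T\},\\
\cB'_T&=\{a\in\cB:J(a)\subseteq T\}.
\end{align*}
Both are subspaces, and $w(\sigma)\cB'_T\subseteq\cB_T$ for every $w\in\cV$. We claim that $|\cB'_T|\le|\cB_T|$.

Extend scalars to $K$. By hypothesis, the members of $K\otimes\cV$ that vanish at a given root of $f$ form a proper subspace. A vector space over an infinite field is not a finite union of proper subspaces, so some $u\in K\otimes\cV$ is coprime to $f$. By B\'ezout's identity, $u(\sigma)$ is invertible on $K\otimes\cB$. It maps $K\otimes\cB'_T$ into $K\otimes\cB_T$. Hence $\dim\cB'_T\le\dim\cB_T$, as claimed.

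Now let $T$ contain each coordinate independently with probability $\theta$. Taking expectations in $|\cB'_T|\le|\cB_T|$ gives
\begin{equation}
\sum_{a\in\cB}\theta^{|J(a)|}\le\sum_{a\in\cB}\theta^{\wt(a)} .
\label{eq:laplace}
\end{equation}

\emph{Step 3: convexity.} The function $x\mapsto\theta^x$ lies above its tangent at $\wt(a)$, so
\[
\theta^{|J(a)|}\ge\theta^{\wt(a)}+\big(|J(a)|-\wt(a)\big)\theta^{\wt(a)}\ln\theta .
\]
Sum over $a\in\cB$ and use \eqref{eq:laplace}. As $\ln\theta<0$, we obtain
\[
\sum_{a\in\cB}|J(a)|\,\theta^{\wt(a)}\ge\sum_{a\in\cB}\wt(a)\,\theta^{\wt(a)} .
\]
Together with \eqref{eq:average} and \eqref{eq:P1}, this is \eqref{eq:goal}.
\end{IEEEproof}

We check the hypothesis of the lemma for the space \eqref{eq:V}. If the framing is wrong, $\cV$ contains $X^t\cW(d)$ for some $t$ and some $0<d<n_0$. By Lemma~\ref{lem:coprime} its members have no common nonzero root, and $f(0)\ne0$. If the framing is correct and $\gcd(f,g_0)=1$, the hypothesis holds because $g_0\in\cV$. This proves the inequality of the theorem.

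For the one-bit slip, $\mathbf w_j$ consists of the last bit $x_j$ of a codeword $\mathbf v_j$, followed by the first $n-1$ bits of $\mathbf v_{j+1}$. Since $f$ divides both $\mathbf v_{j+1}$ and $X^n+1$,
\begin{equation}
\mathbf w_j=x_j+X\mathbf v_{j+1}+x_{j+1}X^n\equiv x_j+x_{j+1}\pmod f .
\label{eq:slip}
\end{equation}
This is a uniform bit. For any $n$ and $f$, formula \eqref{eq:fourier} applied to the subspace $\{0,1\}$ gives
\[
\frac{P_0+\Prob[\mathbf e\in1+C(n,f)]}{2}=2^{-m}\sum_{a\in\cB,\ a_0=0}\theta^{\wt(a)} .
\]
Averaging over shifts shows that the right side is $P_1$. By \eqref{eq:slip}, the left side is the zero-syndrome probability for the one-bit slip.
\hfill$\blacksquare$

\section*{Appendix E: Proof of Theorem~\ref{thm:test}}

Let $I_j$ be the indicator of a zero syndrome in window $j$, so that $Z=\sum_jI_j$.

(a) We split the sum into independent classes, as in~\cite{Janson}. Bits of two windows whose indices differ by at least $\kappa$ are at distance at least $(\kappa-1)n+1\ge n_0$. Such windows share no codeword. Hence the $I_j$ with $j$ in one residue class modulo $\kappa$ are mutually independent. Each has mean at most $P_1$ by Theorem~\ref{thm:sharp}. For $x>0$, H\"older's inequality over the $\kappa$ classes gives
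\[
\mathbb E\,e^{xZ/\kappa}\le(1-P_1+P_1e^x)^{M/\kappa}.
\]
Apply Markov's inequality with $e^x=\tau(1-P_1)/((1-\tau)P_1)$.

(b) Here the last piece of window $j$ has a length $d$ with $0<d<n_0$, and its codeword starts inside that window. Condition on all earlier codewords and on the noise in all earlier windows. This fixes $I_1,\dots,I_{j-1}$. Conditionally, $\mathbf y_j$ is the sum of a fixed polynomial, a uniform element of $X^{n-d}\cW(d)$, and independent noise. Lemmas~\ref{lem:coprime} and~\ref{lem:extremal} give
\[
\Prob[I_j=1\mid I_1,\dots,I_{j-1}]\le P_1 .
\]
Generate the $I_j$ in turn by comparing these conditional probabilities with independent uniform variables $\xi_j\in[0,1]$. Then $I_j=1$ implies $\xi_j\le P_1$, which proves the inequality.

For the one-bit slip, the bits $x_j$ in \eqref{eq:slip} are independent and uniform, and therefore so are the sums $x_j+x_{j+1}$. The $I_j$ are then independent with mean $P_1$, and equality holds.
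\hfill$\blacksquare$

\end{document}
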